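# Inductive Improvement with and without Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure for improving inductive inference machines may be given a machine's program, or it may only be allowed to query the machine. We construct a class $G$ of self-indexing functions that a single algorithm adds to the competence of every machine, given any program for that machine. Without the program, $G$ is as hard to add as an identifiable class can be, in two respects. (a) On popperian machines that identify at most $m$ functions, the best probability of complete success that a randomized query procedure can guarantee is exactly $1/(m+1)$. (b) On rigorous machines, even those that identify at most one function, a recursively enumerable oracle makes up for the missing program if and only if it is high. The results hold both for weak identification and for the standard criterion.

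## 1 Introduction

Suppose that we are handed a learning machine and asked to make it succeed on a further class of problems, without losing any that it already solves. We might be allowed to read the machine's program. Or we might only be allowed to feed it data and watch its conjectures. This article determines how large the difference between these situations can be.

The question comes from Osherson, Stob & Weinstein (1989), henceforth OSW, who work in the model of Gold (1967) and Blum & Blum (1975) and call learning machines "scientists." Their improvement operators use queries alone. In Section 7.2 they give two examples in which programs do better. In Proposition (70), the improver receives specially padded programs, whose padding names the function that the scientist identifies. Proposition (71) rests on the inability of an operator to detect that a scientist is undefined. Neither example shows whether *arbitrary* programs are of any help with *total* scientists. Indeed, OSW remark that their lower bound for adding the self-indexing functions to rigorous scientists, Proposition (34), persists when programs are supplied.

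We show that arbitrary programs do help. There is a class $G$ of self-indexing functions that can be added effectively to every program. Yet no operator adds $G$ to all the popperian scientists that identify at most one function. We then measure the gap. For popperian scientists that identify at most $m$ functions, any identifiable class can be added with probability $1/(m+1)$ by guessing how many functions the scientist identifies. For $G$, no randomized operator guarantees more. Similarly, any class can be added with a high oracle, since such an oracle suffices to identify all total recursive functions. For $G$ and rigorous scientists, no other recursively enumerable (r.e.) oracle will do.

The closest later work that we know is by Jain, Kötzing & Stephan (2012, 2016). They ask which classes can be joined to every identifiable class. They separate the case in which this is possible effectively in a program from the case in which it is merely possible, and give a sufficient criterion for the former. Our separation lies inside their effective case. Outside learning theory, Friedberg (1958) showed that programs can reveal more about total functions than queries do. Hoyrup & Rojas (2017) traced this advantage to the complexity bound that a program supplies. Our improver likewise uses only a bound on the scientist's index, the kind of advice introduced into inductive inference by Freivalds & Wiehagen (1979). Thresholds of the form $1/n$ are familiar from Smith (1982) and Pitt (1989), where they concern the identification of functions rather than the improvement of scientists.

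Section 2 fixes the paradigm and states the results. Section 3 contains a priority construction, which Section 4 uses to define $G$ and to add it to every program. The two lower bounds occupy Sections 5 and 6. Section 7 supplies the matching upper bounds.

## 2 The paradigm

### 2.1 Preliminaries

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable enumeration of the partial recursive functions on the natural numbers $N$, regarded as sets of pairs. The domain of $\varphi_z$ is $W_z$. The part of $\varphi_i$ computed within $t$ steps on arguments below $t$ is $\varphi_{i,t}$. The total recursive functions form the class $\mathcal T$.

*Seq* is the set of nonempty finite sequences of numbers, each regarded as a function on an initial part of $N$. The length of $\sigma$ is $|\sigma|$. A *segment* of a function or sequence is a member of *Seq* contained in it. Two sequences are *comparable* if one is a segment of the other. A *bit string* is a sequence with values in $\{0,1\}$.

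Finite objects are coded by numbers. Read as partial functions from *Seq* to $N$, the $\varphi_i$ form the class $\mathcal{SCI}$ of *scientists*. We assume that an oracle computation of $t$ steps asks only about numbers below $t$ and sequences shorter than $t$.

### 2.2 Identification

(1) DEFINITION: Let $\theta$ be a partial function from *Seq* to $N$, and let $f\in\mathcal T$.

- (a) $\theta$ *identifies* $f$ just in case $\theta$ is defined on every segment of $f$ and, on all but finitely many of them, takes a single value $i$ such that $\varphi_i$ is an infinite subset of $f$. The identification is *exact* if $\varphi_i=f$.
- (b) The *scope* $Sc[\theta]$ is the set of members of $\mathcal T$ that $\theta$ identifies. A class is *identifiable* if it lies in the scope of some scientist.

Clause (a) is the weak criterion of OSW. Exact identification is the standard criterion, to which we return in Section 8.

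(2) DEFINITION:

- (a) A total scientist $\theta$ is *rigorous* if $\varphi_{\theta(\sigma)}\not\subseteq\sigma$ for all $\sigma$. It is *popperian* if $\varphi_{\theta(\sigma)}\in\mathcal T$ for all $\sigma$ (Case, Jain & Ngo Manguelle, 1994).
- (b) $\mathcal{RIG}_m$ and $POP_m$ consist of the rigorous and the popperian scientists, respectively, with at most $m$ functions in their scope.
- (c) $SI$ is the class of *self-indexing* functions: the $\{0,1\}$-valued $f\in\mathcal T$ such that $f=\varphi_y$ for the least $y$ with $f(y)=1$.

Thus $POP_m\subseteq\mathcal{RIG}_m$, and $SI$ is identifiable. Three further pieces of notation will be used.

- By the usual delaying argument (OSW, Proposition (4)), there is a total recursive function $tot$ such that $\varphi_{tot(i)}$ is total and identifies, or exactly identifies, whatever $\varphi_i$ does.
- Let $d(\sigma)$ be an index for the constant function with value $\sigma(0)+1$. Then $d\in POP_0$. A scientist that agrees with $d$ on infinitely many segments of $f$ does not identify $f$.
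- If $\eta$ is a total scientist and $\beta$ is a finite function from *Seq* to $N$, then $\eta_\beta$ is $\eta$ overwritten by $\beta$.

### 2.3 Improvement

Let *Coin* be the space of infinite binary sequences, and let $\mu$ be its uniform measure.

(3) DEFINITION: Let $H\subseteq\mathcal T$ and $\Sigma\subseteq\mathcal{SCI}$. Call $\Omega$ an *$H$-improvement* of $\theta$ if $H\cup Sc[\theta]\subseteq Sc[\Omega]$.

- (a) $\Sigma$ is *$H$-improvable* just in case some recursive operator maps each $\theta\in\Sigma$ to an $H$-improvement of $\theta$.
- (b) $\Sigma$ is *$H$-improvable via programs* just in case there is a partial recursive $\delta$ such that, whenever $\varphi_i\in\Sigma$, $\delta(i)$ is defined and $\varphi_{\delta(i)}$ is an $H$-improvement of $\varphi_i$.
- (c) A *randomized operator* is an oracle machine $M$ with two oracles, a total scientist $\theta$ and a sequence $c\in Coin$. The *probability that $M$ $H$-improves $\theta$* is the measure of the set of $c$ for which $M^{\theta,c}$ is an $H$-improvement of $\theta$.

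On total scientists, recursive operators (Rogers, 1967, Section 9.8) and oracle machines come to the same thing. The set in (c) is Borel because $\mathcal T$ is countable. Note that one coin sequence must serve for all of $H\cup Sc[\theta]$. If success were counted function by function, probability $1/2$ would be trivial for identifiable $H$.

### 2.4 Results

A set $A$ is *high* if $\emptyset''\le_T A'$. The main result is the following.

(4) PROPOSITION: There is $G\subseteq SI$ with these properties.

- (a) $\mathcal{SCI}$ is $G$-improvable via programs.
- (b) For every $m$ and every randomized operator $M$, there is $\theta\in POP_m$ that $M$ $G$-improves with probability at most $1/(m+1)$.
- (c) Let $A$ be r.e. If there is an oracle machine $M$ such that $M^{A,\theta}$ is a $G$-improvement of $\theta$ for every $\theta\in\mathcal{RIG}_1$, then $A$ is high.

No identifiable class admits stronger lower bounds of these kinds.

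(5) PROPOSITION: Let $H\subseteq\mathcal T$ be identifiable.

- (a) For every $m$, $POP_m$ is the union of $m+1$ $H$-improvable classes. Hence some randomized operator $H$-improves each $\theta\in POP_m$ with probability at least $1/(m+1)$.
- (b) If $A$ is high, some machine with oracle $A$ $H$-improves every scientist.
- (c) Let $\Sigma$ be a class of total scientists that is $H$-improvable via programs. Let $h$ be recursive, positive, nondecreasing and unbounded. Then some randomized operator $H$-improves $\varphi_i$ with probability at least $1/h(i)$ whenever $\varphi_i\in\Sigma$.

By (4)(b), no randomized operator has success probability bounded away from zero on the popperian scientists. By (5)(c), no prescribed recursive rate of decay can be forced for a class satisfying (4)(a).

(6) COROLLARY: For $m\ge1$, $POP_m$ is the union of $m+1$ $G$-improvable classes, but not of $m$. In particular, $POP_1$ is neither $G$-improvable nor $SI$-improvable.

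PROOF: A uniform choice among $m$ operators would succeed with probability at least $1/m$, contrary to (4)(b). The rest follows from (5)(a) and $G\subseteq SI$. ■

OSW's Proposition (34) states that $\mathcal{RIG}_2$ is not $SI$-improvable. The corollary lowers its bound from 2 to 1, which is best possible, and replaces rigorous scientists by popperian ones.

## 3 Hiding a function from finitely many scientists

No finite team of scientists identifies all of $\mathcal T$ (Smith, 1982). We need a stronger fact: one can uniformly enumerate strings that exclude every recursive binary function but one, and the survivor escapes the team. The survivor itself is not obtained uniformly. The construction combines a finite injury argument with the device of covering the recursive functions by a set of small measure (Martin-Löf, 1966).

(7) LEMMA: For each bit string $\sigma$ there are a $\{0,1\}$-valued $g_\sigma\in\mathcal T$ and sets $U(\sigma),V(\sigma)$ of bit strings, r.e. uniformly in $\sigma$, with the following properties. Here $U_t(\sigma)$ is the finite part of $U(\sigma)$ enumerated by step $t$.

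- (a) $g_\sigma$ extends $\sigma$, and it is the only $\{0,1\}$-valued member of $\mathcal T$ with no segment in $U(\sigma)$.
- (b) If $i\le|\sigma|$, then the scientist $\varphi_i$ does not identify $g_\sigma$, and the function $\varphi_i$ is not an infinite subset of $g_\sigma$.
- (c) $V(\sigma)$ contains $\sigma$ and infinitely many segments of $g_\sigma$. Each $\tau\in V(\sigma)$ extends $\sigma$ and, for every $t$, has a proper binary extension incomparable with all members of $U_t(\sigma)$.

PROOF: Let $\theta_0,\ldots,\theta_{k-1}$ list the scientists $\varphi_i$ with $i\le|\sigma|$, together with the constant scientists whose value is at most $|\sigma|$. For (b), it suffices that none of them identifies $g_\sigma$.

We maintain a finite chain $\rho_0,\ldots,\rho_h$ of bit strings, each a proper extension of the one before. Its *top* is $\rho_h$. Position $r$ of the chain works against $\theta_{r\bmod k}$ and may be *marked*. A string is *clear* if it is incomparable with everything so far in $U(\sigma)$. The set $V(\sigma)$ consists of all strings that ever enter the chain. Initially the chain is $\rho_0=\sigma$, nothing is marked, and $U(\sigma)$ is empty.

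*Step $t$, first part.* Position $r\le h$ *calls* if it is unmarked and there are $r',j,x$ such that:

- $r\le r'\le h$;
- $\theta_{r\bmod k}(\rho_{r'})$ converges to $j$ within $t$ steps; and
- $x\ge|\rho_{r'}|$ and $\varphi_{j,t}(x)$ is defined.

If no position calls, append $\rho_h0$ to the chain. Otherwise the least calling position $r$ *acts*. Take its first triple $r',j,x$, and find a clear bit string $\tau$ extending $\rho_{r'}$ with $|\tau|>x$ and $\tau(x)\ne\varphi_j(x)$. Mark $r$, delete the positions above $r$ along with their marks, and append $\tau$ as $\rho_{r+1}$.

*Step $t$, second part.* For each $e\le t$ that has not yet contributed to $U(\sigma)$, look for a bit string $\nu\subseteq\varphi_{e,t}$ such that:

- $\nu$ is incomparable with the top; and
- for every $\rho$ so far in $V(\sigma)$, $|\nu|$ exceeds the length of the common initial part of $\nu$ and $\rho$ by at least $e+3$.

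If there is one, $e$ contributes the shortest such $\nu$ to $U(\sigma)$.

The top is always clear, and so every string is clear when it enters the chain. Let $\rho$ have entered. A string $\nu$ later contributed by $e$ cannot be a segment of $\rho$. If it extends $\rho$, then $|\nu|\ge|\rho|+e+3$. Each $e$ contributes at most once, so at all later times:

(8) the members $\nu$ of $U(\sigma)$ comparable with $\rho$ all extend $\rho$, and the sum of $2^{|\rho|-|\nu|}$ over them is at most $1/4$.

Among the binary extensions of $\rho_{r'}$ of a sufficiently large length, at least half differ from $\varphi_j$ at $x$. By (8), at most a quarter fail to be clear. Thus the string $\tau$ required in the first part exists. The last assertion of (c) also follows from (8).

*The chain converges.* Suppose that $\rho_r$ has its final value and that no position below $r$ acts again. Then $r$ acts at most once more, after which $\rho_{r+1}$ is never deleted. By induction, every position has a final string $\rho_r^*$ and is either permanently marked or permanently unmarked. Let $g_\sigma=\bigcup_r\rho_r^*$. The remaining assertions of (c) are immediate.

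*The team fails.* Let $S$ be the set of $a<k$ such that every position congruent to $a$ modulo $k$ is permanently marked.

Suppose $a\in S$. The last action of a position $r\equiv a$ leaves a segment $\rho_{r'}$ of $g_\sigma$, longer than $r$, on which the conjecture of $\theta_a$ conflicts with $g_\sigma$. Hence $\theta_a$ does not identify $g_\sigma$.

Suppose $a\notin S$, and let $r\equiv a$ be permanently unmarked. From some step on, $r$ does not call, for otherwise some position at most $r$ would act. Hence for every $r'\ge r$, either $\theta_a(\rho^*_{r'})$ is undefined or it indexes a function with no argument $x\ge|\rho^*_{r'}|$, that is, a finite function. Again $\theta_a$ does not identify $g_\sigma$. Moreover, a call by a higher position congruent to $a$ would also be a call by $r$. So the positions congruent to $a$ act only finitely often in total.

*The function $g_\sigma$ is recursive.* Fix $S$, and fix a step after which only positions with residue in $S$ act. Given $r$, wait for a later step at which $\rho_r$ is in the chain and all positions below $r$ with residue in $S$ are marked. Such a step occurs. No position below $r$ can act afterwards, since the first to do so would need to have lost its mark through an earlier such action. So at that step $\rho_r=\rho_r^*$.

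*Proof of (a).* Given $\nu\in U(\sigma)$, some $\rho_r^*$ enters the chain after $\nu$ is enumerated, and so is incomparable with $\nu$. Thus $\nu$ is not a segment of $g_\sigma$.

Now let $\varphi_e\ne g_\sigma$ be total and $\{0,1\}$-valued. All but finitely many members of $V(\sigma)$ extend any given segment of $g_\sigma$. Hence their common initial parts with $\varphi_e$ have bounded length, and long segments of $\varphi_e$ are eventually incomparable with the top. So $e$ contributes a segment of $\varphi_e$ to $U(\sigma)$. ■

## 4 Improvement via programs

### 4.1 The class $G$

Members of $G$ are built in rounds. While a round at $\sigma$ lasts, $U(\sigma)$ is enumerated, and the round may end only by moving away from everything enumerated so far.

(9) DEFINITION: A *plan* is a number $z$, with $W_z$ read as a set of quadruples $(\sigma,a,\tau,b)$. Here $\sigma,\tau$ are bit strings and $a,b$ are numbers, called *memories*.

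- (a) A *round* of $z$ from $(\sigma,a)$ examines $t=0,1,2,\ldots$ in turn. It looks for a quadruple $(\sigma,a,\tau,b)$ enumerated in $W_z$ within $t$ steps, and a bit string $\tau'$ that properly extends both $\sigma$ and $\tau$ and is incomparable with every member of $U_t(\sigma)$. At the first $t$ for which these exist, the round *ends*, and its result is the first such $(\tau',b)$ found.
- (b) The *alarms* of the round are the members of $U_t(\sigma)$ for that $t$. If the round never ends, they are all the members of $U(\sigma)$.
- (c) The *play* of $z$ from $\sigma_0$ is the finite or infinite sequence $(\sigma_0,0),(\sigma_1,a_1),\ldots$, in which each term is the result of the round from the preceding one.

The test in (a) is decidable for each $t$, since only strings $\tau'$ of one sufficiently large length need be tried.

The recursion theorem with parameters gives a total recursive function $y$ such that $\varphi_{y(z)}=\bigcup_n\sigma_n$ for the play of $z$ from $\sigma_0=0^{y(z)}10^z1$. From now on, "the play of $z$" means this play. Put
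$$f_z=\varphi_{y(z)},\qquad G=\{f_z\mid f_z\text{ is total}\}.$$
Then $G\subseteq SI$, and $f_z$ is total just in case every round of the play ends. The alarms of the play can be enumerated uniformly in $z$. Those of the round from $\sigma_n$ are incomparable with $\sigma_{n+1}$, if it exists. Hence:

(10) If $f_z$ is total, no alarm of the play of $z$ is a segment of $f_z$.

### 4.2 Adding $G$ to a program

(11) LEMMA: There is an oracle machine $Z$ such that, for every total scientist $\theta$ with an index at most $k$, the total function $\tau\mapsto Z^\theta(k,\tau)$:

- (a) exactly identifies each member of $G$; and
- (b) agrees with $\theta$ on all but finitely many segments of each $f\in Sc[\theta]-G$.

PROOF: Given $k$ and $\tau$, $Z$ checks whether $\tau$ is a bit string extending $0^{y(z)}10^z1$ for some $z$. If so, it simulates the play of $z$ for $|\tau|$ steps. Let $\sigma$ be the last string reached. Then $Z$ outputs $y(z)$ if all of the following hold:

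- $|\sigma|\ge k$;
- $\sigma$ is comparable with $\tau$; and
- no alarm seen so far is a segment of $\tau$.

In every other case $Z$ outputs $\theta(\tau)$.

Clause (a) follows from (10). For (b), let $f\in Sc[\theta]-G$. We may assume that $f$ is $\{0,1\}$-valued and that, for some $z$, it extends every string in the play of $z$. Otherwise one of the tests plainly fails on all long segments of $f$. Since $f\notin G$, the play has a last string $\sigma$, whose round never ends.

If $|\sigma|<k$, the first test always fails. If $|\sigma|\ge k$, then $\theta$ has an index at most $|\sigma|$, so $f\ne g_\sigma$ by (7)(b). By (7)(a), $f$ has a segment in $U(\sigma)$. That segment is an alarm, so the third test fails on all long segments of $f$. ■

PROOF OF PROPOSITION (4)(a): Let $\delta(i)$ be an index for $\tau\mapsto Z^{\varphi_{tot(i)}}(tot(i),\tau)$. ■

## 5 Limits on randomized improvement

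Fix $m$ and a randomized operator $M$. Let $Good(\theta)$ be the set of $c$ for which $M^{\theta,c}$ is a $G$-improvement of $\theta$. We seek $\theta\in POP_m$ with $\mu(Good(\theta))\le1/(m+1)$.

The argument is a measure-theoretic relative of the locking sequence argument of Blum & Blum (1975). We design a plan that advances whenever the scientist can be altered so as to draw large conjectures from $M$ with substantial probability. If the play is infinite, the coins that respond fail on $f_z$. If it stalls at $\sigma$, we make the scientist identify $g_\sigma$. This permanently costs $M$ a share of its coins, and we begin again.

### 5.1 Large conjectures and provisional indices

For a total function $\theta$ on *Seq*, a function or sequence $\xi$, and $a\in N$, let
$$B(\theta,\xi,a)=\{c\mid M^{\theta,c}(\rho)\text{ converges to a number}>a\text{ for some segment }\rho\text{ of }\xi\}.$$
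This set is open. We use two facts about it, the first of which follows from (7)(b).

(12) If $M^{\theta,c}$ identifies $g_\sigma$, then $c\in B(\theta,g_\sigma,|\sigma|)$.

(13) If $M^{\theta,c}$ identifies $f$, then $c\notin B(\theta,f,a)$ for all large $a$.

The plan must try out an index for $g_\sigma$ without knowing one, and yet every conjecture that it adopts must index a total function. For this purpose, call a finite set $w$ of pairs *silent* if $\varphi_i(x)$ diverges for all $(i,x)\in w$. Let $p(w,j)$ be an index for the following procedure. On input $u$, it runs $\varphi_j(u)$ in parallel with the computations $\varphi_i(x)$ for $(i,x)\in w$. It returns $\varphi_j(u)$ if that halts first, and 0 if one of the others does. Put
$$P(w)=\{p(w',j)\mid w'\supseteq w,\ j\in N\}.$$
This set is r.e. uniformly in $w$, and $P(w')\subseteq P(w)$ when $w'\supseteq w$. Furthermore:

(14) If $w$ is silent, $P(w)$ contains an index for each member of $\mathcal T$. If $w$ is not silent, every member of $P(w)$ indexes a total function.

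### 5.2 Frames

(15) DEFINITION: Let bit strings $\sigma^1,\ldots,\sigma^r$, a popperian scientist $\eta$, a number $\ell$, and a silent set $w$ be given. Write $g^j$ for $g_{\sigma^j}$.

- A sequence is *free* if it is longer than $\ell$ and is not a segment of any $g^j$.
- A *variant* is a total function $\theta$ on *Seq*, not necessarily recursive, such that whenever $\theta(\rho)\ne\eta(\rho)$, $\rho$ is free and $\theta(\rho)\in P(w)$.
- $L(\theta)=\bigcap_{j=1}^rB(\theta,g^j,|\sigma^j|)$, which is *Coin* if $r=0$.

These data form a *frame of rank $r$* just in case:

- (a) $\eta$ identifies each $g^j$ and agrees with $d$ on all free sequences; and
- (b) $\mu(L(\theta))\le1-r/(m+1)$ for every variant $\theta$.

In a frame, $Sc[\eta]=\{g^1,\ldots,g^r\}$. Every variant $\theta$ identifies the $g^j$, so $Good(\theta)\subseteq L(\theta)$ by (12).

(16) LEMMA: Suppose that there is a frame of rank $r<m$. Then either some $\theta\in POP_r$ has $\mu(Good(\theta))\le1/(m+1)$, or there is a frame of rank $r+1$.

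PROOF: Fix the frame, together with programs for $\eta$ and the $g^j$. Put $q=1-(r+1)/(m+1)$.

Membership of $c$ in $L(\theta)\cap B(\theta,\xi,a)$ is witnessed by $r+1$ halting computations of $M$, each of which reads finitely much of $\theta$ and $c$. By countable additivity, if this set has measure greater than $q$, then finitely many halting computations already witness membership for a clopen set of measure greater than $q$. Call such a finite collection a *certificate*.

We now define a plan $z$. Its memories code pairs $(\beta,\lambda)$, where $\beta$ is a finite function from *Seq* to $N$ and $\lambda\in N$. The memory 0 codes $(\emptyset,\ell)$. Let $w_\sigma=w\cup\{(y(z),|\sigma|)\}$. The plan enumerates $(\sigma,(\beta,\lambda),\tau,(\beta',\lambda'))$ just in case:

(17) $\lambda'>\lambda$ and $\beta'\supseteq\beta$, and each new argument $\rho$ of $\beta'$ is free and satisfies $\lambda<|\rho|<\lambda'$ and $\beta'(\rho)\in P(w_\sigma)$; and

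(18) $\tau$ extends $\sigma$, and the inequality $\mu\big(L(\eta_{\beta'})\cap B(\eta_{\beta'},\tau,|\sigma|)\big)>q$ has a certificate that asks $\eta_{\beta'}$ only about sequences shorter than $\lambda'$.

These conditions are r.e. uniformly in $z$, so the recursion theorem supplies such a plan.

Write its play as $(\sigma_n,(\beta_n,\lambda_n))$, and put $\eta_n=\eta_{\beta_n}$. The round from $\sigma_n$ ends just in case $f_z(|\sigma_n|)$ is defined, that is, just in case $w_{\sigma_n}$ is not silent. By (14), all the values adopted in a round that ends index total functions. So every $\eta_n$ is popperian.

*Case 1: Every round ends.* Then $f_z\in G$. Let $\theta$ be the pointwise limit of the $\eta_n$. By (17), $\theta$ agrees with $\eta_n$ on all sequences of length at most $\lambda_n$. Hence $\theta$ is recursive and popperian. It is also a variant.

No sequence of length $\lambda_n$ is ever overwritten. So if $f$ is none of the $g^j$, then $\theta$ agrees with $d$ on infinitely many segments of $f$. It follows that $\theta\in POP_r$.

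The certificate used in the round from $\sigma_n$ remains valid for $\theta$, and its string $\tau$ is a segment of $f_z$. Therefore
$$\mu\big(L(\theta)\cap B(\theta,f_z,|\sigma_n|)\big)>q\qquad\text{for all }n.$$
These sets decrease with $n$, so their intersection $E$ has measure at least $q$. By (13), $E$ is disjoint from $Good(\theta)$. Both sets lie in $L(\theta)$, so (15)(b) gives
$$\mu(Good(\theta))\le1-\frac r{m+1}-q=\frac1{m+1}.$$

*Case 2: The round from $\sigma_n$ never ends.* Then $w'=w_{\sigma_n}$ is silent. Let $g=g_{\sigma_n}$, and use (14) to choose an index $i\in P(w')$ for $g$. Define $\eta'$ to be $i$ on the free segments of $g$ that are longer than $\lambda_n$, and to agree with $\eta_n$ elsewhere. We claim that $\sigma^1,\ldots,\sigma^r,\sigma_n$, together with $\eta'$, $\lambda_n$ and $w'$, form a frame of rank $r+1$.

The scientist $\eta'$ is popperian and still identifies the $g^j$. It identifies $g$, since either $g$ is one of the $g^j$ or all its long segments are free. Every argument of $\beta_n$ is shorter than $\lambda_n$, so $\eta'$ agrees with $d$ on the sequences that are free in the new sense. This proves (15)(a).

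Suppose that (15)(b) fails for a variant $\theta$ in the new sense. Then
$$\mu\big(L(\theta)\cap B(\theta,g,|\sigma_n|)\big)>q.$$
Take a certificate for this inequality. Let $\tau$ be a segment of $g$ that extends $\sigma_n$ and all the segments of $g$ used in the certificate.

Wherever $\theta$ differs from $\eta_n$, the argument is free in the old sense and longer than $\lambda_n$, and the value lies in $P(w')$. Let $\beta'$ extend $\beta_n$ by the values of $\theta$ at those of these arguments that the certificate asks about. For large $\lambda'$, the quadruple $(\sigma_n,(\beta_n,\lambda_n),\tau,(\beta',\lambda'))$ satisfies (17) and (18), so it is enumerated.

By (7)(a), for every $t$, all sufficiently long segments of $g$ are incomparable with every member of $U_t(\sigma_n)$. So the round from $\sigma_n$ ends, a contradiction. ■

PROOF OF PROPOSITION (4)(b): The data $\eta=d$, $\ell=0$, $w=\emptyset$ form a frame of rank 0. Repeated application of Lemma (16) gives either the desired scientist or a frame of rank $m$. In the latter case $\eta\in POP_m$, and $\mu(Good(\eta))\le\mu(L(\eta))\le1/(m+1)$. ■

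## 6 Limits on improvement with oracles

We rely on the following theorem.

(19) LEMMA: (Martin, 1966) $A$ is high if and only if some total $A$-recursive function is at least as large as each member of $\mathcal T$ on all but finitely many arguments.

PROOF OF PROPOSITION (4)(c): Let $A$ and $M$ be as in the statement, and let $A_t$ be the part of $A$ enumerated by step $t$. Memories again code pairs $(\beta,\lambda)$, with 0 now coding $(\emptyset,0)$.

A *state* is a triple $(\sigma,\beta,\lambda)$, with $\sigma$ a bit string, such that every argument $\rho$ of $\beta$ satisfies $|\rho|<\lambda$ and $\varphi_{\beta(\rho),\lambda}\not\subseteq\rho$. Being a state is decidable, and it implies that $d_\beta$ is rigorous.

A *move* from this state is a state $(\tau,\beta',\lambda')$ such that:

- $\lambda'>\lambda$, $\beta'\supseteq\beta$, and the new arguments of $\beta'$ are longer than $\lambda$;
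- $\tau$ appears in $V(\sigma)$ within $\lambda'$ steps; and
- the codes of $\tau$ and $\beta'$ are at most $\lambda'$.

Call $\lambda'$ the *size* of the move. The finitely many moves of a given size can be listed effectively. The move is *good for* $X\subseteq N$ if $M^{X,d_{\beta'}}$ outputs a number greater than $|\sigma|$ on some segment of $\tau$ within $\lambda'$ steps. This depends on $X$ only below $\lambda'$.

Every state has a move that is good for $A$. To see this, alter $d_\beta$ so that it outputs a fixed index for $g_\sigma$ on the segments of $g_\sigma$ longer than $\lambda$. The resulting scientist $\theta$ is rigorous and has scope $\{g_\sigma\}$. So $M^{A,\theta}$ identifies $g_\sigma$, and by (7)(b) it outputs a number greater than $|\sigma|$ on some segment of $g_\sigma$. By (7)(c), that segment has an extension in $V(\sigma)$. The computation reads finitely many of the altered values, and so yields a good move of sufficiently large size.

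Let $D(x)$ be the least $t\ge x$ such that every state with code at most $x$ has a move good for $A$, of some size $\lambda'\le t$, with $A_t$ and $A$ agreeing below $\lambda'$. Then $D$ is total, nondecreasing and $A$-recursive. Because $A$ is r.e., we have:

(20) If a state has code $x$ and $t\ge D(x)$, then it has a move of size at most $t$ that is good for $A_t$, and any such move of least size is good for $A$.

Let $T_j(x)$ be the least $t\ge x$, if there is one, such that $\varphi_{j,t}(x')$ is defined and at most $t$ for all $x'\le x$. The relation $T_j(x)\le t$ is decidable.

Define a plan $z(j)$, uniformly in $j$, as follows. For the state $(\sigma,\beta,\lambda)$ with code $x$, it computes $t=T_j(x)$ and then makes a single proposal. This is the first move of least size among those of size at most $t$ that are good for $A_t$. If there are none, it is $(\sigma,\beta,\lambda+1)$. By (7)(c), the round ends whenever $T_j(x)$ is defined, and its result is a state.

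Let $R(t)$ be the largest code of the result of a round of $z(j)$ from a state with code $x$, over all $j,x\le t$ with $T_j(x)\le t$. Put $R(t)=0$ if there are no such rounds. Then $R$ is total, recursive and nondecreasing.

Now suppose that $\varphi_j$ is total. The play of $z(j)$ is infinite, so $f_{z(j)}\in G$. Let its states be $(\sigma_n,\beta_n,\lambda_n)$, with codes $x_n$. These states are distinct, so $x_n\to\infty$. The limit $\theta$ of the $d_{\beta_n}$ is recursive and rigorous. It agrees with $d$ at all the lengths $\lambda_n$, so its scope is empty. Hence $M^{A,\theta}$ identifies $f_{z(j)}$.

If the proposal at $\sigma_n$ is a move good for $A$, then $M^{A,\theta}$ outputs a number greater than $|\sigma_n|$ on a segment of $f_{z(j)}$. This can happen for only finitely many $n$. By (20), for all large $n$,
$$T_j(x_n)<D(x_n),\qquad\text{and therefore}\qquad x_{n+1}\le R(D(x_n)).$$
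Given a large $x$, take the last $n$ with $x_n\le x$. Then $n$ is large and $x<x_{n+1}$, so
$$\varphi_j(x)\le T_j(x_{n+1})<D(x_{n+1})\le D(R(D(x))).$$
The function $D\circ R\circ D$ is $A$-recursive and does not depend on $j$. By Lemma (19), $A$ is high. ■

## 7 Optimality of the limits

PROOF OF PROPOSITION (5): Let $\Omega$ be a total scientist that identifies $H$.

(a) For popperian $\theta$, call $\sigma$ a *lock* if $\varphi_{\theta(\sigma)}$ extends $\sigma$ and $\theta$ takes the value $\theta(\sigma)$ on every longer segment of $\varphi_{\theta(\sigma)}$. Each lock determines a member of $Sc[\theta]$, and each member has arbitrarily long locks. Since conjectures are total, the sequences that are not locks can be enumerated from $\theta$, uniformly.

For $j\le m$, let the operator $J_j$ work as follows on input $\tau$. It finds the first $j$-tuple of pairwise incomparable sequences none of which is shown within $|\tau|$ steps not to be a lock. It outputs $\theta(\sigma)$ for the first $\sigma$ in the tuple such that $\varphi_{\theta(\sigma)}$ extends $\tau$. If there is no such $\sigma$, it outputs $\Omega(\tau)$.

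Suppose that $Sc[\theta]$ has exactly $j$ members. Then the search always terminates, and the tuple stabilizes on locks for these $j$ functions. So $J_j(\theta)$ identifies them, and it eventually follows $\Omega$ on every other function. A randomized operator can choose $j\le m$ uniformly by rejection sampling.

(b) Adleman & Blum (1991) proved that if $A$ is high, then some $A$-recursive function exactly identifies all of $\mathcal T$.

(c) Let $\delta$ $H$-improve the programs for $\Sigma$. By postponing its evaluation to run time, we may assume that $\delta$ is total.

We first show that a bound $k$ on an index for $\theta\in\Sigma$ can replace the program, using the method of Freivalds & Wiehagen (1979). Let $I_t$ be the set of $j\le k$ such that $\varphi_{j,t}$ does not conflict with $\theta$. Let $a(I_t)$ be an index for the procedure that runs all members of $I_t$ in parallel and returns the first value found. The sets $I_t$ stabilize, and their limit $I$ satisfies $\varphi_{a(I)}=\theta$. Hence
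$$\tau\mapsto\varphi_{tot(\delta(a(I_{|\tau|})))}(\tau)$$
is an $H$-improvement of $\theta$, computed from $k$ and queries to $\theta$.

It remains to guess $k$. Read $c$ as a real number in $[0,1]$ and compute $v=\lfloor1/c\rfloor$, which is possible for almost every $c$. Let $k$ be least with $h(k)>v$. With probability $1/h(i)$ we have $v\ge h(i)$, and then $k>i$. ■

## 8 Concluding remarks

Propositions (4) and (5) remain true if identification is required to be exact throughout. The improvers of Sections 4 and 7 preserve exactness. The scientists used in the lower bounds identify everything in their scopes exactly, and those proofs defeat even the weak criterion. In particular, $G$ falls under the effective case of Jain, Kötzing & Stephan.

Two questions are left open. Proposition (4)(c) concerns r.e. oracles only, and we do not know whether some non-high oracle that is not r.e. can replace the program. Also, the optimal success probability on $\mathcal{RIG}_m$ is at most $1/(m+1)$ by (4)(b), but our matching operator needs popperian scientists. We do not know whether any positive probability can be guaranteed on $\mathcal{RIG}_1$.

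## 9 References

Adleman, L. & Blum, M. 1991. Inductive inference and unsolvability. *Journal of Symbolic Logic* 56:891-900.

Blum, L. & Blum, M. 1975. Toward a mathematical theory of inductive inference. *Information & Control* 28:125-155.

Case, J., Jain, S. & Ngo Manguelle, S. 1994. Refinements of inductive inference by Popperian and reliable machines. *Kybernetika* 30:23-52.

Freivalds, R. & Wiehagen, R. 1979. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik* 15:179-185.

Friedberg, R. 1958. Un contre-exemple relatif aux fonctionnelles récursives. *Comptes Rendus de l'Académie des Sciences* 247:852-854.

Gold, E. M. 1967. Language identification in the limit. *Information & Control* 10:447-474.

Hoyrup, M. & Rojas, C. 2017. On the information carried by programs about the objects they compute. *Theory of Computing Systems* 61:1214-1236.

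Jain, S., Kötzing, T. & Stephan, F. 2012, 2016. Enlarging learnable classes. *Algorithmic Learning Theory (ALT 2012)*; journal version in *Information & Computation* 251:194-207.

Martin, D. A. 1966. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 12:295-310.

Martin-Löf, P. 1966. The definition of random sequences. *Information & Control* 9:602-619.

Osherson, D., Stob, M. & Weinstein, S. 1989. Uniform inductive improvement. Technical Report MS-CIS-89-29, University of Pennsylvania.

Pitt, L. 1989. Probabilistic inductive inference. *Journal of the ACM* 36:383-433.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability.* New York: McGraw-Hill.

Smith, C. 1982. The power of pluralism for automatic program synthesis. *Journal of the ACM* 29:1144-1165.
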